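# The Domain of Attraction of a Knotted Path in Dimension Three Without a Stability Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**—An asymptotically stable closed path in an orientable 3-manifold has an open solid torus as its domain of attraction. Path following itself asks only for convergence, and we determine how much of this obstruction survives without Lyapunov stability. Let a smooth closed path $\mathcal P$ be a periodic orbit of a $C^1$ vector field that attracts all nearby trajectories, with domain of attraction $\mathcal D$. Assume that the torus around $\mathcal P$ is incompressible in $\mathcal D\setminus\mathcal P$, as is automatic for a nontrivial knot in $\mathbb R^3$ or $\mathbb S^3$. We classify the possible pairs $(\mathcal D,\mathcal P)$ and realize each by a smooth vector field. In $\mathbb R^3$, $\mathbb S^3$ and $SO(3)$, such a domain carries a circle action, and $\mathcal D\setminus\mathcal P$ is the product of a punctured plane and a circle. Consequently, a closed path in $\mathbb S^3$ can attract every trajectory exactly when it is unknotted. In $SO(3)$ it can do so exactly when it is unknotted or isotopic to a one-parameter subgroup.

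**Index Terms**—Path following, domain of attraction, unstable attractors, knots, three-manifolds.

## I. Introduction

A guiding vector field solves a path-following problem when the desired path is one of its trajectories and the other trajectories approach it. Ideally this happens from every initial condition. For closed paths, the usual designs either converge only almost globally, as in recent work on Lie groups [3], or add a virtual coordinate so that the path is no longer closed [4]. Yao, Lin, Anderson and Cao gave a topological explanation. For their vector fields, the domain of attraction of an asymptotically stable closed path is homotopy equivalent to $\mathbb S^1$ [2], and in fact homeomorphic to $\mathbb R^{n-1}\times\mathbb S^1$ [1]. See also [5], [6].

These results require Lyapunov stability in addition to convergence. For equilibria the distinction is decisive. No point of a closed manifold of positive dimension is globally asymptotically stable [7]. Yet on a closed connected manifold any point can attract all trajectories: stop a gradient flow on a disk containing its critical points, and shrink the disk to the point. It is therefore natural to ask whether global convergence to a closed path is obstructed by topology, or only by the demand for stability.

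Existing results do not settle this question. The studies of unstable attractors in [8], [9] concern isolated invariant sets, and the main class treated in [9] contains no unstable circle in a 3-manifold. The closest result is due to Sánchez-Gabites [10]: an invariant knot that is contractible and nontrivial in an isolating region forces further full trajectories in that region. Those trajectories may, however, converge to the knot. Other relations between knots and recurrence assume that the flow is Morse–Smale [11], [12] or transverse to a fibration [13].

We answer the question for knotted paths in dimension three. We make no assumption of stability, hyperbolicity or isolation, and none on the form of the vector field. Theorem 1 gives a necessary and sufficient condition for an open subset of an orientable 3-manifold to be the domain of attraction of a closed path that is incompressible in it. There are two types. Domains of the first type are built from a circle action and are very rigid. In the second type, a Klein bottle next to the path removes all restrictions except tameness and vanishing Euler characteristic. Only the first type occurs in $\mathbb R^3$, $\mathbb S^3$ and $SO(3)$ (Theorem 2). This leads to a complete solution of the global convergence problem on the attitude spaces $\mathbb S^3$ and $SO(3)$ (Theorem 3). We do not classify the domains in which the path is compressible, and Counterexample 1 shows that they behave differently.

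The main idea is to turn all trajectories into quasigeodesics in a hyperbolic space. Their endpoints then depend continuously on the initial condition, whereas convergence to the path allows only countably many endpoints. We use Fujiwara's discounted distance [14] and the quasi-trees of Bestvina, Bromberg and Fujiwara [16]. Endpoint maps, and their relation to quasimorphisms, are familiar from quasigeodesic flows [15]. The choice of a class on a Seifert piece that vanishes on the neighboring fibers follows an idea of [17]. We also use Schwartzman's averaging [18], a twisted form of Wilson's plug [19], and a variant of Asimov's round handles [20]. The longer proofs are in the appendix.

## II. Problem Formulation

### A. Preliminaries

All 3-manifolds are smooth and orientable, and $\chi$ is the Euler characteristic. We refer to [21], [22] for 3-manifolds, and to [23] for Gromov hyperbolic spaces, which need not be locally compact.

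A 3-manifold is *irreducible* if every embedded sphere bounds a ball. A closed orientable surface of positive genus is *incompressible* if its fundamental group injects. A knot is *trivial*, or *unknotted*, if it bounds an embedded disk. A *Seifert fibration* of a compact 3-manifold is a foliation by circles. Its leaf space is a 2-orbifold, the *base*, and the fibers over cone points are *exceptional*.

We write $\mathcal K$ for the orientable interval bundle over the Klein bottle. Here $\pi_1(\mathcal K)=\langle a,b\mid aba^{-1}=b^{-1}\rangle$ and $\pi_1(\partial\mathcal K)=\langle a^2,b\rangle$. The manifold $\mathcal K$ is also a circle bundle over the Möbius band, with fiber $b$.

We rely on the following three theorems.

**(F1) Geometric decomposition** [21, Ch. 1]. Let $\mathcal N$ be compact, connected and irreducible, with boundary a nonempty union of incompressible tori. Unless $\mathcal N=\mathbb T^2\times[0,1]$, it can be cut along disjoint incompressible tori into *pieces* of three kinds: manifolds whose interior is hyperbolic of finite volume, Seifert manifolds whose base has negative orbifold Euler characteristic, and copies of $\mathcal K$. If both sides of a cutting torus are Seifert fibered, the two fibers are not parallel, whichever fibrations are used.

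**(F2) Quasi-trees of lines** [16, Theorems A and B]. Let a group act isometrically on a disjoint union of lines $\mathcal L_z$. Suppose nonempty sets $\pi_z(z')\subset\mathcal L_z$ are given equivariantly for $z'\ne z$, and put $d_z(z',z'')=\operatorname{diam}(\pi_z(z')\cup\pi_z(z''))$. Assume that for some $\theta$:

- (P0) every $\pi_z(z')$ has diameter at most $\theta$;
- (P1) for distinct $z,z',z''$, at most one of $d_z(z',z'')$, $d_{z'}(z,z'')$, $d_{z''}(z,z')$ exceeds $\theta$;
- (P2) for given $z',z''$, only finitely many $z$ satisfy $d_z(z',z'')>\theta$.

Then the action extends to an isometric action on a geodesic hyperbolic space containing disjoint isometric copies of the lines. The nearest point projection of any of these lines to another has uniformly bounded diameter.

**(F3) Lefschetz theorem for maps of compact attraction** [24]. Let $g$ be a continuous self-map of a manifold, possibly noncompact and with boundary, whose rational homology is finite-dimensional. Suppose some compact set meets every forward orbit of $g$. If the Lefschetz number $\Lambda(g)$ is nonzero, then $g$ has a fixed point.

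### B. Assumptions and problem statement

Let $\mathcal M$ be a 3-manifold without boundary, and let the desired path $\mathcal P\subset\mathcal M$ be a smoothly embedded circle. Consider
$$\dot\xi=X(\xi),\tag{1}$$
where $X$ is a $C^1$ vector field with flow $\Psi^t$. The *domain of attraction* $\mathcal D$ is the set of initial conditions whose trajectories exist for all $t\ge0$ and converge to $\mathcal P$.

**Assumption 1.** The path $\mathcal P$ is a periodic orbit of (1), and $\mathcal D$ is a neighborhood of $\mathcal P$.

Then $\mathcal D$ is open and connected. Trajectories that start arbitrarily close to $\mathcal P$ may still make large excursions before they converge.

We say that $\mathcal P$ is *incompressible in* an open set $\mathcal U\supset\mathcal P$ if the boundary of a small tubular neighborhood of $\mathcal P$ is incompressible in $\mathcal U\setminus\mathcal P$.

**Assumption 2.** The path $\mathcal P$ is incompressible in $\mathcal D$.

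Assumption 2 holds whenever $\mathcal P$ is incompressible in $\mathcal M$, and hence for every nontrivial knot in $\mathbb R^3$ or $\mathbb S^3$. It also holds for every asymptotically stable path, since $\mathcal D$ is then a tubular neighborhood [6]. In $\mathbb R^3$ and $\mathbb S^3$ it fails only if $\mathcal P$ bounds an embedded disk inside $\mathcal D$.

The problem is to find all pairs $(\mathcal D,\mathcal P)$ that occur under these two assumptions.

## III. Classification of the Domains of Attraction

The argument has three stages. The first extracts from (1) a compact manifold and a rotation class, and shows that certain actions of the fundamental group must preserve a line. The second constructs such actions and deduces the necessary conditions. The third constructs vector fields. Assumptions 1 and 2 are in force during the first two stages.

### A. The rotation class and line systems

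**Lemma 1.** There is a compact connected 3-manifold $\mathcal W\subset\mathcal D$ with the following properties.

1. The pair $(\mathcal D,\mathcal P)$ is diffeomorphic to $(\operatorname{int}\mathcal W,\mathcal P)$, the field $X$ points strictly inward along $\partial\mathcal W$, and $\chi(\mathcal W)=0$.
2. Let $\mathcal E$ be obtained from $\mathcal W$ by replacing $\mathcal P$ with its torus $\mathcal T$ of unit normal directions. Then $\Psi^t$, $t\ge0$, lifts to a continuous semiflow on $\mathcal E$ that preserves $\mathcal T$, and every trajectory converges to $\mathcal T$.
3. Identify the universal cover of $\mathcal T$ equivariantly with $H_1(\mathcal T;\mathbb R)$. There is a class $\rho$, not a multiple of the meridian, such that lifted trajectories on $\mathcal T$ satisfy $x(t)-x(0)=t\rho+O(1)$ uniformly.

The proof is in Appendix A. The boundary $\partial\mathcal W$ may be empty. We identify $\mathcal E$ with the complement in $\mathcal W$ of an open tubular neighborhood of $\mathcal P$.

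**Definition 1.** Let $G$ be a group with a homomorphism $\pi_1(\mathcal T)\to G$. A *line system* for $G$ is an isometric action of $G$ on a geodesic hyperbolic space $\mathcal Y$, together with an oriented geodesic line $\mathcal L\subset\mathcal Y$, such that:

- (L1) every element that preserves $\mathcal L$ preserves its orientation;
- (L2) for each $r$ there is $B(r)$ such that, whenever $g\mathcal L\ne\mathcal L$, the set of points of $g\mathcal L$ within $r$ of $\mathcal L$ has diameter at most $B(r)$;
- (L3) $\pi_1(\mathcal T)$ translates $\mathcal L$ by a homomorphism $\ell$ whose linear extension satisfies $\ell(\rho)>0$.

A line system provides a signed measure of progress.

**Lemma 2.** For every line system there are a $G$-invariant antisymmetric function $\Phi:\mathcal Y\times\mathcal Y\to\mathbb R$ and a constant $C_1$ such that
$$|\Phi(x,y)|\le d(x,y),\qquad |\Phi(x,y)+\Phi(y,w)-\Phi(x,w)|\le C_1,$$
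and $\Phi(x,y)\ge\frac12d(x,y)-C_1$ whenever $x$ precedes $y$ on $\mathcal L$.

The proof is in Appendix B. Now suppose $\pi_1(\mathcal E)$ has a line system, and lift the semiflow to the universal cover $\widetilde{\mathcal E}$. Sending a precompact fundamental set to one point defines an equivariant map $o:\widetilde{\mathcal E}\to\mathcal Y$ that is bounded on compact sets.

**Proposition 1.** Suppose $\pi_1(\mathcal E)$ has a line system. Then:

1. there are $c,C>0$ with $\Phi(o(x),o(\Psi^tx))\ge ct-C$ for all $x\in\widetilde{\mathcal E}$ and $t\ge0$;
2. $\mathcal E$ is irreducible, and its boundary consists of incompressible tori;
3. the whole group $\pi_1(\mathcal E)$ preserves $\mathcal L$.

The proof is in Appendix C. The first estimate is uniform in $x$, although convergence to $\mathcal P$ need not be. It takes over the role that stability plays in [1].

### B. Necessary conditions

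The next result is purely topological. It is proved in Appendix D.

**Proposition 2.** Let $\mathcal N$ be as in (F1), let $\mathcal T$ be a boundary torus, and let $0\ne\rho\in H_1(\mathcal T;\mathbb R)$. Suppose the piece containing $\mathcal T$ has no Seifert fibration with non-orientable base and fiber parallel to $\rho$. Then $\pi_1(\mathcal N)$ has a line system with the following property. If $\pi_1(\mathcal N)$ preserves $\mathcal L$, then $\mathcal Y=\mathcal L$, the action is by translation through a class $u\in H^1(\mathcal N;\mathbb Q)$, and one of the following holds:

- (a) $\mathcal N=\mathbb T^2\times[0,1]$;
- (b) $\mathcal N=\mathcal K$;
- (c) $\mathcal N$ is obtained from a Seifert manifold $\mathcal S\supset\mathcal T$, with orientable base and fiber parallel to $\rho$, by gluing some boundary tori in pairs and attaching copies of $\mathcal K$ to some others.

These alternatives, together with the excluded case, lead to two types of domain.

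**Definition 2.** Let $\mathcal W$ be a compact connected 3-manifold with $\mathcal P\subset\operatorname{int}\mathcal W$.

- The pair $(\mathcal W,\mathcal P)$ is of *circle type* if cutting $\mathcal W$ along a finite, possibly empty, family of disjoint tori in $\operatorname{int}\mathcal W\setminus\mathcal P$ gives a connected manifold with a smooth circle action that has $\mathcal P$ as an orbit and is free outside $\mathcal P$.
- It is of *Klein type* if $\chi(\mathcal W)=0$ and $\mathcal P$ is an interior fiber of a compact three-dimensional Seifert submanifold of $\operatorname{int}\mathcal W$ with non-orientable base.

**Proposition 3.** The pair $(\mathcal W,\mathcal P)$ of Lemma 1 is of circle type or of Klein type.

The proof, in Appendix E, combines Propositions 1 and 2. A fixed point argument then shows that an exceptional fiber of $\mathcal S$, or a copy of $\mathcal K$, would force a second periodic orbit.

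### C. Construction of vector fields

It is easier to make trajectories converge to a solid torus than to a curve. Suppose an open set has coordinates $(\theta,y)\in\mathbb S^1\times\{y\in\mathbb C:|y|<2\}$ with $\mathcal P=\{y=0\}$. Let $\Theta$ generate a circle action $(\theta,y)\mapsto(\theta+ps,e^{iqs}y)$, where $p\ne0$. We call $\mathcal C=\{|y|\le1\}$ a *rotating tube*.

If a circle action has $\mathcal P$ as an orbit and is free elsewhere, then the preimage of a closed disk around the image of $\mathcal P$ is a rotating tube. Indeed, the action is linear on an invariant tubular neighborhood of $\mathcal P$, and the rest is a trivial circle bundle over an annulus.

**Lemma 3.** Suppose a smooth vector field equals $\Theta$ on a rotating tube $\mathcal C$, and all its trajectories converge to $\mathcal C$. Then the same manifold carries a smooth vector field for which $\mathcal P$ is a periodic orbit attracting all trajectories.

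*Proof.* Choose a diffeomorphism $g:(1,2)\to(0,2)$ with $g(s)=s-1$ near $1$ and $g(s)=s$ near $2$. The map $\kappa(\theta,y)=(\theta,g(|y|)y/|y|)$, extended by the identity, is a diffeomorphism from the complement of $\mathcal C$ to the complement of $\mathcal P$. It preserves $\Theta$.

If $X$ is the given field, then $X-\Theta$ vanishes to infinite order on $\partial\mathcal C$. The derivatives of $\kappa$ are bounded there, and each derivative of $\kappa^{-1}$ grows at most like a power of $1/|y|$. Hence $\kappa_*(X-\Theta)$ extends smoothly by zero over $\mathcal P$. The resulting extension of $\kappa_*X$ is the required field. ∎

**Proposition 4.** If $(\mathcal W,\mathcal P)$ is of circle type or of Klein type, then $\operatorname{int}\mathcal W$ carries a smooth vector field for which $\mathcal P$ is a periodic orbit attracting all trajectories.

The proof is in Appendix F. The following construction for trivial knots is proved in Appendix G.

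**Lemma 4.** Let $f$ be a Morse function on a compact connected 3-manifold $\mathcal W$, with gradient pointing strictly outward on $\partial\mathcal W$. Suppose an embedded arc $\gamma:[0,1]\to\operatorname{int}\mathcal W$ contains all critical points in its interior, and:

1. near each critical point there are coordinates $(s,y)\in\mathbb R\times\mathbb R^2$ in which $\gamma$ is the $s$-axis and $f=\text{const}\pm s^2\pm|y|^2$;
2. $f\circ\gamma$ has no other critical points, is increasing at both ends, and satisfies $f(\gamma(0))<f(\gamma(1))$.

Then the conclusion of Proposition 4 holds for a trivial knot in $\operatorname{int}\mathcal W$.

### D. Main results

**Theorem 1.** Let $\mathcal D$ be an open subset of an orientable 3-manifold $\mathcal M$, and let $\mathcal P$ be a smooth closed path that is incompressible in $\mathcal D$. The following are equivalent.

1. For some $C^1$ vector field on $\mathcal M$, the path $\mathcal P$ is a periodic orbit with domain of attraction $\mathcal D$.
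2. The same holds for some $C^\infty$ vector field.
3. The pair $(\mathcal D,\mathcal P)$ is diffeomorphic to $(\operatorname{int}\mathcal W,\mathcal P)$, where $(\mathcal W,\mathcal P)$ is of circle type or of Klein type.

*Proof.* Statement 2 implies 1, and 1 implies 3 by Lemma 1 and Proposition 3. Given 3, Proposition 4 provides a field on $\mathcal D$. Multiply it by a positive function that decays so fast toward the frontier of $\mathcal D$ that the product extends smoothly by zero to $\mathcal M$. Forward trajectories in $\mathcal D$ are precompact, so they are only reparametrized. All other points are equilibria. ∎

In the spaces most used for navigation, the answer is close to the product $\mathbb R^2\times\mathbb S^1$ of [1].

**Theorem 2.** Let $\mathcal M$ be $\mathbb R^3$, $\mathbb S^3$ or $SO(3)$, and let Assumptions 1 and 2 hold. Then $\mathcal D$ carries a smooth circle action that has $\mathcal P$ as an orbit and is free outside $\mathcal P$. Moreover, there is a diffeomorphism
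$$\mathcal D\setminus\mathcal P\;\cong\;(\mathbb R^2\setminus\{k\text{ points}\})\times\mathbb S^1,$$
where $k\ge1$ is the number of boundary components of $\mathcal W$.

*Proof.* A pair of Klein type contains a Klein bottle, namely the preimage of a one-sided curve in the base. None of the three manifolds contains one; for $SO(3)\cong\mathbb{RP}^3$ see [27]. So the pair is of circle type.

Since $H_1(\mathcal M;\mathbb Q)=0$, every torus in $\mathcal D$ separates $\mathcal D$. The family of cutting tori is therefore empty, and $\mathcal E=\mathcal F\times\mathbb S^1$ for a compact orientable surface $\mathcal F$ with $k+1$ boundary circles. For the same reason $\mathcal F$ has genus zero. It is not a disk, because $\mathcal T$ is incompressible. ∎

It was shown in [2] that, for the guiding vector fields considered there, the boundary of a ball containing the path carries a non-converging initial condition. For knots this holds for every $C^1$ field.

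**Corollary 1.** Let $\mathcal P\subset\mathbb R^3$ be a nontrivial knot satisfying Assumption 1. Then every smoothly embedded sphere enclosing $\mathcal P$ contains a point outside $\mathcal D$.

*Proof.* By Theorem 2, $\mathcal D\setminus\mathcal P$ is irreducible. A sphere in it therefore bounds a ball that misses $\mathcal P$. ∎

**Theorem 3.** Let $\mathcal P$ be a smooth closed path in $\mathcal M=\mathbb S^3$ or $SO(3)$. There is a $C^1$ vector field for which $\mathcal P$ is a periodic orbit attracting every trajectory if and only if $\mathcal P$ is trivial, or $\mathcal M=SO(3)$ and $\mathcal P$ is isotopic to a one-parameter subgroup. In these cases the field can be chosen smooth.

*Proof.* Suppose $\mathcal D=\mathcal M$. Then $\partial\mathcal W$ is empty, so Assumption 2 fails by Theorem 2. Compressing $\mathcal T$ gives a sphere, which bounds a ball because $\mathcal M$ is irreducible. If the ball contains $\mathcal P$, then the compressing curve is a longitude and $\mathcal P$ is trivial. Otherwise $\mathcal E$ is a solid torus, so $\mathcal P$ is a core of a genus one Heegaard splitting. In $\mathbb S^3$ such a core is trivial. In $SO(3)$ the splitting torus is unique up to isotopy [28], and both cores of the standard one are isotopic to one-parameter subgroups.

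Conversely, a one-parameter subgroup is an orbit of a free circle action, so Proposition 4 applies. This includes the trivial knot in $\mathbb S^3$.

For the trivial knot in $SO(3)$, take a Morse function with four critical points $p_0,\dots,p_3$, where $p_i$ has index $i$ and value $i$. Its regular levels are connected. We can therefore choose an arc, monotone between critical points, that starts just below $p_1$, rises to $p_1$, descends to $p_0$, rises to $p_3$, descends to $p_2$, and ends just above $p_2$. At each critical point it follows an axis as in Lemma 4, and general position makes it embedded. Lemma 4 now applies. ∎

**Example 1.** By Theorem 3, no $C^1$ vector field on $SO(3)$ makes every attitude converge to a small trefoil-shaped periodic motion, however large the permitted transients. In $\mathbb R^3$, every value of $k$ in Theorem 2 occurs for every knot: remove $k-1$ parallel copies of $\mathcal P$ from an open tubular neighborhood and apply Theorem 1. In contrast, glue $\mathcal K$ to any compact connected 3-manifold bounded by one torus, and let $\mathcal P$ be a fiber $b$ of $\mathcal K$. This pair is of Klein type, so global convergence is possible on the resulting closed manifold.

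**Counterexample 1.** Incompressibility cannot be omitted from Theorems 1 and 2, and Corollary 1 fails for trivial knots. Let $\mathcal W$ be a closed ball minus the interior of a standard handlebody of genus two. Build it from a 0-handle, then a 2-handle that produces a spherical shell, and then two 1-handles inside the cavity. Call the corresponding critical points $p_0,p_2,p_1,p_1'$, in order of increasing value.

Start an arc just above the level of $p_0$. Let it rise to $p_1$, descend to $p_0$, rise to $p_1'$, descend to $p_2$ from the inner side, and end just above $p_2$ on the outer side. The levels below $p_2$ and the inner levels above it are connected, so this arc exists and Lemma 4 applies.

The interior of $\mathcal W$ is diffeomorphic to the complement of a planar figure-eight curve in $\mathbb R^3$. Extending the field as in Theorem 1, we obtain a trivial knot that attracts every point outside that bounded curve. The pair is of neither type, since $\mathcal W$ has a boundary sphere and contains no Klein bottle.

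## IV. Conclusion and Future Work

For a closed path in an orientable 3-manifold that is incompressible in its domain of attraction, convergence alone restricts the domain to two types, and every pair of either type occurs. In $\mathbb R^3$, $\mathbb S^3$ and $SO(3)$, giving up stability therefore gains little for such paths, and it never yields global convergence.

Our constructions are existence results. They do not have the gradient form used in [1], and they are necessarily unstable when the domain is not a tubular neighborhood. The classification for compressible paths remains open. For instance, we do not know whether a trivial knot can attract every trajectory on $\mathbb T^3$. The proof also uses the $C^1$ hypothesis to define $\rho$, and does not cover fields that are merely Lipschitz.

## Appendix

### A. Proof of Lemma 1

Multiplying $X$ by a positive function, we may assume it is complete. By [25, Theorem V.1.25], $\mathcal P$ lies in a compact asymptotically stable set with the same domain of attraction. By [26], there is a smooth proper function $V:\mathcal D\to[0,\infty)$ that vanishes exactly on this set and satisfies $XV<0$ elsewhere. Put $\mathcal W=V^{-1}([0,1])$. The gradient flow of $V$ identifies $\mathcal D\setminus\operatorname{int}\mathcal W$ with $\partial\mathcal W\times[1,\infty)$, which gives the diffeomorphism. The field $X$ has no zero in $\mathcal D$, so $\chi(\mathcal W)=0$ by the Poincaré–Hopf theorem.

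The maps $\Psi^t$ are $C^1$ and preserve $\mathcal P$. Their derivatives extend them to $\mathcal T$, continuously in time and position. The flow on $\mathcal T$ covers the periodic flow on $\mathcal P$, so it is the suspension of an orientation preserving circle homeomorphism. The iterates of a lift of this homeomorphism differ by a uniformly bounded amount from translation by the corresponding multiples of its rotation number. This gives $\rho$. Its image in $H_1(\mathcal P;\mathbb R)$ is nonzero. ∎

### B. Proof of Lemma 2

By (L1), every translate of $\mathcal L$ has a well-defined orientation. An *itinerary* is a finite concatenation of geodesic segments, some of which are *marked*. A marked segment must run forward along a translate of $\mathcal L$. An unmarked segment costs its length. A marked segment costs half its length plus a constant $K>0$, chosen below.

Let $c(x,y)$ be the infimum of the costs of itineraries from $x$ to $y$. Then $d/2\le c\le d$, and $c$ satisfies the triangle inequality. Define
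$$\Phi(x,y)=c(y,x)-c(x,y).$$

**Step 1 (Efficient itineraries are quasigeodesics):** Call an itinerary *efficient* if its cost is within $1$ of the infimum. Suppose $p,q$ lie on different segments of it. Replacing the part between them by an unmarked geodesic does not increase the number of marked segments. Hence that part has length at most $2d(p,q)+2$. By the Morse lemma, there is $R$, independent of $K$, such that every subpath is within Hausdorff distance $R$ of any geodesic with the same endpoints.

**Step 2 (Approximate additivity):** Let $m$ be within $\delta$ of a geodesic from $x$ to $y$. Cutting an efficient itinerary near $m$ gives
$$c(x,y)\le c(x,m)+c(m,y)\le c(x,y)+1+K+2(R+\delta).$$
The same holds in the reverse direction, so $\Phi(x,y)-\Phi(x,m)-\Phi(m,y)$ is uniformly bounded. For a suitable $\delta$, every geodesic triangle has a point $m$ within $\delta$ of all three sides. Applying the estimate to these sides and using antisymmetry proves approximate additivity.

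**Step 3 (Progress along $\mathcal L$):** Let $x$ precede $y$ on $\mathcal L$. Then $c(x,y)\le d(x,y)/2+K$. An efficient itinerary from $y$ to $x$ stays within $R$ of the segment $[x,y]$. By (L2), its marked segments on other lines have length at most $B(R)$.

Consider a marked segment from $p$ to $q$ on $\mathcal L$ itself. Either $q\in[p,y]$ or $d(q,y)\le R$. In both cases the earlier subpath from $y$ to $p$ passes within $R$ of $q$. Step 1 then gives $d(p,q)\le2R+2$.

Choose $K\ge\max\{B(R),2R+2\}$. No marked segment of this itinerary costs less than its length, so $c(y,x)\ge d(x,y)-1$. Thus $\Phi(x,y)\ge d(x,y)/2-K-1$. ∎

### C. Proof of Proposition 1

**Proof of Claim 1:** The function $F(x,t)=\Phi(o(x),o(\Psi^tx))$ descends to $\mathcal E\times[0,\infty)$. It is bounded on bounded time intervals and satisfies
$$F(x,s+t)\ge F(x,s)+F(\Psi^sx,t)-C_1.\tag{2}$$
By cocompactness, every point of $\widetilde{\mathcal E}$ has a neighborhood whose image under $o$ has diameter below a fixed constant. Hence there is $C_2$ such that, for each $x$ and $t$, we have $|F(x',t)-F(x,t)|\le C_2$ for all $x'$ sufficiently close to $x$.

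On the lift of $\mathcal T$ preserved by $\pi_1(\mathcal T)$, the point $o(x)$ is a bounded distance from the point of $\mathcal L$ with coordinate $\ell(x)$. Lemmas 1 and 2 give $F(x,t)\ge\ell(\rho)t/2-O(1)$ on $\mathcal T$. Choose $\tau>0$ with $F(\cdot,\tau)\ge C_1+C_2+1$ on $\mathcal T$. Then $F(\cdot,\tau)\ge C_1+1$ on a neighborhood of $\mathcal T$.

Every trajectory eventually stays in this neighborhood. By (2), each $x\in\mathcal E$ therefore has a time $t_x>0$ with $F(x,t_x)\ge C_1+C_2+1$. It follows that $F(\cdot,t_x)\ge C_1+1$ near $x$.

Cover $\mathcal E$ by finitely many such neighborhoods, and let $\tau'$ be the largest of their times. A trajectory of duration $t$ splits into at least $t/\tau'-1$ segments with $F\ge C_1+1$, followed by a remainder of duration at most $\tau'$. Now (2) gives $F(x,t)\ge t/\tau'-C$.

**Proof of Claim 2:** By Claim 1, the semiflow eventually moves any compact subset of $\widetilde{\mathcal E}$ off any other. Let $\Sigma$ be an embedded sphere in the interior of $\widetilde{\mathcal E}$. It separates, because $\widetilde{\mathcal E}$ is simply connected.

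Suppose both sides meet $\partial\widetilde{\mathcal E}$. Then some compact arc with endpoints on the boundary has odd intersection number with $\Sigma$. The homotopy $\Psi^t|_\Sigma$ stays in the interior and so preserves this number. But $\Psi^t(\Sigma)$ misses the arc for large $t$, a contradiction.

One side therefore misses the boundary. All points of $\widetilde{\mathcal E}$ lie within a bounded distance of the boundary, so this side lies within a bounded distance of $\Sigma$ and is compact. It is simply connected by van Kampen's theorem, and hence is a ball by Perelman's solution of the Poincaré conjecture. Thus $\widetilde{\mathcal E}$ is irreducible, and so is $\mathcal E$ [22].

In particular, $\mathcal E$ has no boundary sphere. Since $\chi(\partial\mathcal E)=2\chi(\mathcal E)=2\chi(\mathcal W)=0$, all boundary components are tori. If one were compressible, $\mathcal E$ would be a solid torus, contrary to Assumption 2.

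**Proof of Claim 3:** By compactness, $d(o(\Psi^sx),o(\Psi^tx))$ is at most a constant times $|t-s|+1$. Together with Claim 1, this shows that the maps $t\mapsto o(\Psi^tx)$ are quasigeodesic rays with common constants. Let $e(x)\in\partial\mathcal Y$ be the endpoint of the ray of $x$.

The map $e$ is continuous. Indeed, fix a large $t$. For $x'$ close to $x$, the two rays are within a fixed distance at times $0$ and $t$. By the Morse lemma, the Gromov product of $e(x)$ and $e(x')$ at $o(x)$ is at least $ct-O(1)$.

Each lifted trajectory eventually stays in one lift of a collar of $\mathcal T$. The image of that lift under $o$ lies within a bounded distance of some $g\mathcal L$, so $e(x)$ is an endpoint of $g\mathcal L$. Hence $e(\widetilde{\mathcal E})$ is a countable connected subset of the metrizable space $\partial\mathcal Y$, and is a single point.

By (L3), this point is the forward endpoint of $\mathcal L$. By equivariance, every $g$ fixes it. The lines $g\mathcal L$ and $\mathcal L$ then contain rays at bounded distance from each other, so $g\mathcal L=\mathcal L$ by (L2). ∎

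### D. Proof of Proposition 2

If $\mathcal N=\mathbb T^2\times[0,1]$, choose a rational class $u$ with $u(\rho)>0$. If $\mathcal N=\mathcal K$, then $\rho$ is not parallel to $b$, so such a class also exists. In both cases translation of $\mathbb R$ through $u$ is the required line system. Otherwise, let $\mathcal S$ be the piece containing $\mathcal T$. It is hyperbolic, or Seifert fibered over a base of negative Euler characteristic.

**Step 1 (Choose a submanifold and a class):** We construct a connected submanifold $\mathcal Z\supset\mathcal T$ and a class $u\in H^1(\mathcal Z;\mathbb Q)$ with $u(\rho)>0$ and the following property.

> ($*$) Across each frontier torus of $\mathcal Z$ lies either a hyperbolic piece, or a Seifert piece whose base has negative Euler characteristic and on whose fiber $u$ vanishes.

Suppose first that $\mathcal S$ is hyperbolic, or that its fiber $h$ is not parallel to $\rho$. Let $\mathcal Z$ be a collar of $\mathcal T$. Choose $u$ with $u(\rho)>0$, and with $u(h)=0$ in the Seifert case.

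Suppose next that $\rho$ is a positive multiple of the fiber $h$ of $\mathcal S$. The base is then orientable by hypothesis. Let $\mathcal Z$ consist of $\mathcal S$, with its self-gluings in $\mathcal N$, and all adjacent copies of $\mathcal K$.

On each boundary torus of $\mathcal S$ other than $\mathcal T$, choose a curve meeting the fiber once. The standard presentation of $\pi_1(\mathcal S)$ shows that these curves and $h$ are linearly independent in $H_1(\mathcal S;\mathbb Q)$. We may therefore prescribe $u$ freely on those tori, subject to $u(h)=1$.

On a self-gluing torus, give both oriented fibers the value $1$. On a torus adjacent to another Seifert piece, give the fiber of that piece the value $0$, using the fiber $b$ in the case of $\mathcal K$. These choices are possible because the two fibers are not parallel. A rational class on $\partial\mathcal K$ that vanishes on $b$ extends over $\mathcal K$. By the Mayer–Vietoris sequence, the classes combine to a class on $\mathcal Z$ satisfying ($*$).

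**Step 2 (Lines and convex sets):** Cut $\mathcal N$ along the frontier of $\mathcal Z$ and along the cutting tori outside $\mathcal Z$. The lifted decomposition of the universal cover has a dual tree, on which $G=\pi_1(\mathcal N)$ acts. Call a vertex *special* if it represents a lift of $\mathcal Z$. No two special vertices are adjacent. Assign lines $\mathcal L_z$ to the special vertices by setting
$$\bigsqcup_z\mathcal L_z=G\times_{\pi_1(\mathcal Z)}\mathbb R,$$
where $\pi_1(\mathcal Z)$ translates $\mathbb R$ through $u$.

Let $v$ be adjacent to a special vertex. If its piece is hyperbolic, the stabilizer of $v$ acts on $\mathbb H^3$, and the edges $e$ at $v$ correspond to disjoint horoballs $\mathcal B_e$. If its piece is Seifert fibered, give the base a hyperbolic metric with geodesic boundary. The stabilizer then acts on $\mathbb H^2$, and the edges correspond to distinct boundary geodesics $\mathcal B_e$. In both cases the sets $\mathcal B_e$ are convex, form a locally finite family, and are pairwise at distance at least some fixed $\epsilon>0$. Let $\operatorname{pr}_e$ be the nearest point projection onto $\mathcal B_e$.

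Let $e$ join $v$ to a special vertex $z$. Its stabilizer acts on the horosphere or geodesic $\partial\mathcal B_e$ through a lattice of translations. By ($*$), $u$ factors through this lattice. Hence there is an affine map $\lambda_e:\partial\mathcal B_e\to\mathcal L_z$ that is equivariant for the stabilizer. Make all these choices on orbit representatives and transport them by $G$.

For special vertices $z\ne z'$, let $e,e'$ be the first two edges of the path from $z$ to $z'$, and put
$$\pi_z(z')=\lambda_e\big(\operatorname{pr}_e(\mathcal B_{e'})\big).$$

**Step 3 (Verify the axioms):** There is $\theta_0$ with the following standard property. If two points of $\mathbb H^3$ project to points of a closed convex set that are more than $\theta_0$ apart, then the geodesic joining them passes within $\epsilon/3$ of the set. In particular, $\operatorname{pr}_e(\mathcal B_{e'})$ has diameter at most $\theta_0$ for $e'\ne e$.

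For distinct edges at $v$, say that $e$ is *between* $e'$ and $e''$ if $\operatorname{pr}_e(\mathcal B_{e'}\cup\mathcal B_{e''})$ has diameter greater than $3\theta_0$. Every geodesic from $\mathcal B_{e'}$ to $\mathcal B_{e''}$ then passes within $\epsilon/3$ of $\mathcal B_e$. By local finiteness, only finitely many edges are between two given ones. Moreover,
$$d(\mathcal B_{e'},\mathcal B_{e''})\ge d(\mathcal B_{e'},\mathcal B_e)+d(\mathcal B_e,\mathcal B_{e''})-2\epsilon/3,$$
so the left side is strictly the largest of the three distances. Thus at most one of three edges is between the other two.

Choose $\theta$ so that every $\lambda_e$ maps sets of hyperbolic diameter at most $3\theta_0$ to sets of diameter at most $\theta$. This gives (P0). If $d_z(z',z'')>\theta$, the paths from $z$ to $z'$ and to $z''$ differ within their first two edges. Let $m$ be the center of the tripod spanned by $z,z',z''$. Then either $m=z$, or $m$ is adjacent to $z$ and the edge from $m$ to $z$ is between the edges leading to $z'$ and $z''$.

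If $m$ is special, only the first alternative can occur, and it occurs for at most one of the three vertices. If $m$ is not special, only the second can occur, again for at most one. This proves (P1). Since $m$ lies on the finite path from $z'$ to $z''$, (P2) also follows.

**Step 4 (Conclude):** Apply (F2), and let $\mathcal L$ be the line stabilized by $\pi_1(\mathcal Z)$. Properties (L1) and (L3) hold by construction, and bounded projections between lines give (L2).

If $\mathcal Z\ne\mathcal N$, there is more than one special vertex, because a boundary subgroup of an adjacent piece has infinite index in the group of that piece. As $G$ is transitive on special vertices, it does not preserve $\mathcal L$. If $\mathcal Z=\mathcal N$, take $\mathcal Y=\mathcal L$. Then (c) holds. ∎

### E. Proof of Proposition 3

Suppose $(\mathcal W,\mathcal P)$ is not of Klein type. Then $\mathcal E$ contains no Seifert submanifold with non-orientable base that has $\mathcal T$ as a boundary component and fiber parallel to $\rho$. Otherwise, since $\rho$ is not meridional, the fibration would extend over the tubular neighborhood with $\mathcal P$ as a fiber.

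**Step 1 (An auxiliary manifold):** We do not yet know that (F1) applies to $\mathcal E$. Take the prime summand of $\mathcal E$ containing $\mathcal T$. Cut it along disks until the component containing $\mathcal T$ has incompressible boundary, and call this component $\mathcal N_1$. By Assumption 2, the disks miss $\mathcal T$. The manifold $\mathcal N_1$ is irreducible, and after finitely many balls are removed it embeds in $\mathcal E$. Its fundamental group is a free factor of $\pi_1(\mathcal E)$.

To each boundary component of genus at least two, attach a compact hyperbolic manifold with connected totally geodesic boundary of that genus. Such *caps* exist in every genus at least two [29]. They are irreducible, have incompressible boundary, and contain no essential torus or annulus. The resulting manifold $\mathcal N$ is as in (F1). Retraction onto the free factor, followed by inclusion, gives a homomorphism $\pi_1(\mathcal E)\to\pi_1(\mathcal N)$ that is the identity on $\pi_1(\mathcal T)$.

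Isotope the cutting tori of $\mathcal N$ to meet the boundaries of the caps minimally. Since the caps contain no essential torus or annulus, the cutting tori then miss the caps. A Seifert manifold with nonempty boundary contains no closed incompressible surface of genus at least two. Hence all Seifert pieces of $\mathcal N$ lie in $\mathcal N_1$.

If the piece containing $\mathcal T$ violated the hypothesis of Proposition 2, we could shrink its base to a Möbius band with one hole corresponding to $\mathcal T$. After an isotopy away from the removed balls, this would give a submanifold of $\mathcal E$ of the kind excluded above. So $\pi_1(\mathcal N)$ has a line system, and it pulls back to one for $\pi_1(\mathcal E)$.

**Step 2 (Apply the obstruction to $\mathcal E$):** By Claim 2 of Proposition 1, $\mathcal E$ is itself as in (F1). Apply Proposition 2 to $\mathcal E$. By Claim 3 of Proposition 1, one of (a), (b), (c) holds. In case (a), $\mathcal W$ is a solid torus with core $\mathcal P$, which is of circle type.

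In the other cases, rescale $u$ by a positive factor to be a primitive integral class. Let $\overline{\mathcal E}$ be the corresponding infinite cyclic cover, with positive deck generator $\sigma$. Its rational homology is finite-dimensional, as the decomposition in Step 4 shows.

**Step 3 (Lefschetz numbers detect periodic orbits):** Choose a continuous function $\bar u:\overline{\mathcal E}\to\mathbb R$ with $\bar u\circ\sigma=\bar u+1$. Since $\mathcal Y=\mathcal L$, Claim 1 of Proposition 1 and Lemma 2 give $\tau>0$ with $\bar u\circ\Psi^\tau\ge\bar u+1$. The average
$$v=\frac1\tau\int_0^\tau\bar u\circ\Psi^s\,ds$$
is proper, satisfies $v\circ\sigma=v+1$, and increases along trajectories at rate at least $1/\tau$.

For an integer $k\ge1$, let $s(x)$ be the least $s\ge0$ with $v(\Psi^sx)\ge k$, and put $g(x)=\sigma^{-k}\Psi^{s(x)}(x)$. The map $g$ is continuous and homotopic to $\sigma^{-k}$. Since $v\circ g=\max\{v-k,0\}$, every orbit of $g$ reaches the compact set $v^{-1}(0)$.

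If $\Lambda(\sigma^{-k})\ne0$, then (F3) gives a fixed point of $g$. It projects to a closed trajectory on which $u$ takes the value $k$. Every closed trajectory lies in $\mathcal T$, since all trajectories converge to $\mathcal T$.

**Step 4 (Compute the Lefschetz numbers):** In case (c), orient the fiber $h$ so that $m=u(h)>0$. Cut $\mathcal E$ along vertical tori into a product $\mathcal F\times\mathbb S^1$, solid tori around the exceptional fibers of $\mathcal S$, and the copies of $\mathcal K$. By the Mayer–Vietoris sequence, $\Lambda(\sigma^{-k})$ is the sum of the Lefschetz numbers on the preimages of these parts, minus those on the preimages of the tori. Let $0<k<m$.

- On $\mathcal F\times\mathbb S^1$, with $\mathbb S^1=\mathbb R/\mathbb Z$, the class $u$ is represented by a map $(x,\theta)\mapsto w(x)+m\theta$. The preimage retracts to a compact $m$-fold cover of $\mathcal F$, on which $\sigma^{-k}$ acts by rotation through $k/m$. This rotation has no fixed point, so the contribution is zero. The same argument applies to the tori.
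- For an exceptional fiber of multiplicity $p\ge2$, the class $u$ takes the value $d=m/p<m$ on the core. The preimage has $d$ contractible components, permuted cyclically. The contribution is $d$ if $d$ divides $k$, and zero otherwise.
- On a copy of $\mathcal K$ we have $u(b)=0$, and $d=|u(a)|$ is positive with $2d$ dividing $m$. The preimage retracts to $d$ circles, permuted cyclically, and $\sigma^d$ reverses each. The contribution is $2d$ if $k$ is an odd multiple of $d$, and zero otherwise.

All contributions are nonnegative. If a part of the second or third kind is present, then $\Lambda(\sigma^{-d})>0$ for its value $d<m$. However, a closed trajectory in $\mathcal T$ has class parallel to $\rho$, and hence an integer multiple of $h$. Its $u$-value is divisible by $m$. This contradicts Step 3.

In case (b), the third computation with $d=1$ gives $\Lambda(\sigma^{-1})=2$. But $u$ takes only even values on $\mathcal T$, so this case is impossible too.

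Thus $\mathcal E$ is obtained from $\mathcal F\times\mathbb S^1$ by gluing some boundary tori in pairs. Since $h$ is not meridional, the circle action extends over the tubular neighborhood, with $\mathcal P$ as an orbit and freely elsewhere. The pair is of circle type. ∎

### F. Proof of Proposition 4

In both cases we construct a field that points inward on $\partial\mathcal W$ and satisfies the hypothesis of Lemma 3.

**Circle type:** Let $\mathcal F$ be the orbit surface of the cut manifold, and let $\Theta$ generate the action. Each cutting torus gives two boundary circles of $\mathcal F$. Call one an *entry* and the other an *exit*. The circles coming from $\partial\mathcal W$ are also entries. Choose a Morse function $f$ on $\mathcal F$ whose negative gradient points inward at entries and outward at exits.

Near each exit choose a parallel circle $\gamma_i$ containing a short open segment $\alpha_i$ of a gradient line. These circles can be taken disjoint from one another, from the critical points, and from the image of $\mathcal P$. Since $\mathcal F$ is connected, there is a smooth closed disk $\Delta\subset\operatorname{int}\mathcal F$ whose interior contains the arcs $\gamma_i\setminus\alpha_i$, the critical points, and the image of $\mathcal P$.

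Let $\beta\ge0$ be smooth with zero set $\Delta$. Let $X$ be $\Theta$ plus an invariant lift of $-\beta\operatorname{grad}f$. Regluing the tori by flow collars gives a smooth field on $\mathcal W$.

Each $\gamma_i$ is invariant for the projected field, which is tangent to $\alpha_i$ and zero on the rest of $\gamma_i$. A trajectory coming from an entry therefore never reaches an exit. So every trajectory crosses the cutting tori at most once. Afterward $f$ is nonincreasing along its projection, which converges to $\Delta$ by LaSalle's principle. The preimage of $\Delta$ is a rotating tube on which $X=\Theta$.

**Klein type, Step 1 (A model near the path):** Shrink the Seifert submanifold so that its base is a Möbius band and only $\mathcal P$ can be exceptional. If $\mathcal P$ is exceptional, temporarily replace a small fibered neighborhood of it by a trivially fibered solid torus. This does not change $\chi(\mathcal W)$. The submanifold becomes
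$$\mathcal Q=(\mathbb S^1\times[-1,1]\times\mathbb R)\big/\big((\theta,r,z)\sim(-\theta,-r,z+4)\big).$$
We arrange that $\mathcal P$, or the replacement solid torus, lies over a small neighborhood of $(r,z)=(0,2)$.

Since $\chi(\mathcal W)=0$ and $\mathcal W\setminus\mathcal Q$ is connected, Hopf's theorem extends $\partial_z$ to a nowhere vanishing field $X_0$ that points inward on $\partial\mathcal W$. Both $\mathcal Q$ and $\mathcal Q'=\{|r|\le1/2\}$ are invariant under $X_0$.

**Step 2 (A transverse annulus meeting every trajectory):** The annulus $\mathcal A_0=\{z=0\}$ meets all forward trajectories in $\mathcal Q$. By compactness, there are finitely many flow boxes in $\operatorname{int}\mathcal W\setminus\mathcal Q'$, each with a compact family of flow segments in its interior, such that every forward trajectory from $\mathcal W\setminus\operatorname{int}\mathcal Q$ contains one of these segments.

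Treat the boxes one at a time. Each segment meets $\mathcal A_0$ and the transverse disks already chosen in finitely many points. So a small horizontal disk centered on the segment avoids them. Finitely many such disks meet all segments of the family, and placing them at distinct heights makes them disjoint.

The complement of $\mathcal Q'$, $\mathcal A_0$ and the disks is connected. Join the boundary of each disk to $\partial\mathcal A_0$ by an arc in this complement. By general position the arcs are embedded, disjoint and nowhere tangent to $X_0$. The planes that contain the tangent of an arc and are transverse to $X_0$ form an interval, so the arcs thicken to transverse bands matching the surfaces at their ends.

The union is a transverse annulus $\mathcal A$ meeting every forward trajectory of $X_0$, and $\mathcal A\cap\mathcal Q'=\mathcal A_0\cap\mathcal Q'$. Enlarge it slightly and extend the coordinates from $\mathcal Q'$. For small $\epsilon$ we obtain a flow box
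$$\mathcal U=\{(\theta,r,z):|r|\le3,\ |z|\le3\epsilon\},$$
in which $X_0=\partial_z$ and $\mathcal A=\{|r|\le2,\ z=0\}$.

**Step 3 (A plug whose two halves are joined):** The set $\mathcal U\cup\mathcal Q'$ is a circle bundle over the union of a rectangle and a Möbius band. In this base consider the tree
$$\{|r|\le2,\ z=\pm\epsilon\}\ \cup\ \{r=0,\ \epsilon\le z\le4-\epsilon\}.$$
It consists of two bars, joined the long way around the Möbius band.

Let $\Delta\subset\operatorname{int}\Delta'$ be thin smooth closed disk neighborhoods of the tree that miss the segment $z=0$. We choose $\Delta$ to contain the small neighborhood from Step 1 in its interior. Let $\beta$ be smooth, with values in $[0,1]$, with zero set $\Delta$, and equal to $1$ outside a compact subset of $\operatorname{int}\Delta'$. Choose all these data even in $z$ on the rectangle.

Let $\Theta$ be the rotation of the fibers over $\Delta'$, coherently oriented. Going around the Möbius band reverses $\theta$. Hence, in $\mathcal U$, we may take $\Theta=\partial_\theta$ for $z>0$ and $\Theta=-\partial_\theta$ for $z<0$. Set
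$$X=\beta X_0+(1-\beta)\Theta,$$
and let $\mathcal C$ be the preimage of $\Delta$.

The set $\mathcal Q'$ is invariant under $X$. A trajectory in it projects to a monotone motion along a closed curve that meets $\Delta$, and so converges to $\mathcal C$.

Outside $\mathcal Q'$, the fields $X$ and $X_0$ differ only in $\mathcal U$. There $r$ is constant and $z$ is nondecreasing, so a trajectory either converges to $\mathcal C$ or leaves through the top. If it crosses from bottom to top, its change of angle is
$$\int_{-3\epsilon}^{3\epsilon}\operatorname{sign}(z)\,\frac{1-\beta}{\beta}\,dz=0.$$
It therefore leaves at the same point as the corresponding trajectory of $X_0$.

Consequently, a trajectory that does not converge to $\mathcal C$ eventually has the same entries to and exits from $\mathcal U$ as a trajectory of $X_0$. The latter meets $\mathcal A$, so one of these entries has $|r|\le2$. From such an entry, the trajectory of $X$ cannot pass the bar $z=-\epsilon$. This is a contradiction, so all trajectories converge to $\mathcal C$.

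If a solid torus was replaced in Step 1, restore it now. It lies inside $\mathcal C$, and the rotation of the fibers extends over it to a circle action with $\mathcal P$ as an orbit. In either case $\mathcal C$ is a rotating tube on which $X=\Theta$, and Lemma 3 applies. ∎

### G. Proof of Lemma 4

**Step 1 (A rotation preserving $f$):** Near each critical point, rotation of $y$ preserves $f$. At nearby regular points of the axis, $(f,y)$ is also a coordinate system. Extend $y$ along each intermediate subarc so that it vanishes on $\gamma$ and $(f,y)$ remains a coordinate system. This is possible because $GL^+(2,\mathbb R)$ is connected, after reflecting $y$ at the next critical point if necessary.

Rotating $y$ with $f$ fixed now defines a circle action near $\gamma$. An invariant tubular neighborhood gives a cylinder $[0,1]\times\mathbb D^2$, with axis $\gamma$, on which $f$ is rotationally invariant. Denote its coordinates again by $(s,y)$, and the generator of the rotation by $\Theta$.

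**Step 2 (Move the critical points off the axis):** Put $g=f\circ\gamma$. By the second hypothesis, there is $\tilde g$ with $\tilde g'>0$ that equals $g$ near both ends. Define
$$\tilde f=f+\psi(|y|^2)\big(\tilde g(s)-g(s)\big),$$
where $\psi$ equals $1$ near $0$ and vanishes near the side of the cylinder. The critical set of $\tilde f$ is a compact subset of the open cylinder that misses the axis. It therefore lies in a solid torus $\mathcal C$ obtained by rotating a disk about the axis. This is a rotating tube whose core is a trivial knot.

**Step 3 (Define the field):** Let $\beta\ge0$ be smooth with zero set $\mathcal C$. Let $\eta$ be a cutoff that is supported in the open cylinder and equals $1$ on $\mathcal C$. The field $X=-\beta\operatorname{grad}\tilde f+\eta\Theta$ points inward on $\partial\mathcal W$ and satisfies
$$X\tilde f=-\beta\,\|\operatorname{grad}\tilde f\|^2,$$
which vanishes only on $\mathcal C$. By LaSalle's principle, all trajectories converge to $\mathcal C$. Lemma 3 applies, and all trivial knots in $\operatorname{int}\mathcal W$ are ambient isotopic. ∎
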